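# CHAOS IN FEDYOGI AT ARBITRARILY SMALL CLIENT LEARNING RATES: A THRESHOLD AT GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two runs of a federated optimizer see the same data and the same noise, but start from slightly different states. Do they merge? We study FedAdam and FedYogi without momentum on smooth convex objectives with bounded gradients and a nondegenerate minimizer. We assume full participation, a small constant client learning rate $\eta_l$, and additive noise with i.i.d. symmetric unimodal coordinates and finite moments.

FedAdam runs always merge. For FedYogi the answer depends on the sign of an explicit constant $\Lambda$, determined by the noise law and $\beta_2$ alone. If $\Lambda>0$, infinitesimal perturbations grow at exponential rate $\Theta(\eta_l^2)$, and any two distinct runs stay apart on time average by an amount independent of their initial distance. If $\Lambda<0$, nearby runs merge with high probability. For $\beta_2$ near one, $\Lambda$ is positive for noise heavier than Gaussian and negative for noise lighter than Gaussian, in a monotone-score sense. Gaussian noise gives $\Lambda=0$, a case we leave open. In particular, with Laplace noise and $\beta_2=0.99$, FedYogi is chaotic on every such objective at every sufficiently small client learning rate.

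## FIELD

**[0001]** This paper concerns adaptive server optimizers in federated learning, and whether they forget a one-time perturbation.

## BACKGROUND

**[0002]** Jakkam Reddi et al. (2021) and Reddi et al. (2021) introduced FedAdam and FedYogi, which apply Adam and Yogi (Zaheer et al., 2018) to averaged client updates. The two differ in one line: the moving average of squared updates is replaced by an additive rule containing a sign. Those works treat the two convergence analyses as essentially the same. Their corollaries fix the server learning rate $\eta$ and the adaptivity parameter $\tau$ and take $\eta_l$ small, and heavy-tailed noise is one of their motivations. Ibragimov and Jentzen (2026) include deterministic Yogi in a unified convergence theory.

**[0003]** A convergence theorem describes one run. It does not say what becomes of a rounding error, or of a change to one client's update in one round, when the later randomness is held fixed. Such questions underlie algorithmic stability (Hardt et al., 2016) and reproducibility (Ahn et al., 2022). For SGD on smooth convex losses, small steps are nonexpansive, so a perturbation cannot grow.

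**[0004]** Known examples of chaos in minimization use large steps. Kong and Tao (2020) treat steps too large to resolve a multiscale objective, and Liang and Montúfar (2025) treat large steps in matrix factorization. Loh et al. (2026) give numerical evidence of chaos for RMSProp on quadratics above its stability threshold. We know of no earlier proof that a standard optimizer has a positive Lyapunov exponent on a convex objective at arbitrarily small step sizes.

## SUMMARY

**[0005]** We work under Assumptions 1–3 below, with no momentum and small constant $\eta_l$. Theorem 1 locates the growth rate of infinitesimal perturbations of FedYogi. When $\Lambda\neq0$, its sign does not depend on the objective, the dimension, the client heterogeneity, the number of local steps, $\eta$ or $\tau$. Theorem 2 transfers this conclusion to actual pairs of runs, and Corollary 1 relates the sign to the shape of the noise.

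**[0006]** Theorem 3 shows that FedAdam runs merge exponentially fast under the same assumptions. The line that distinguishes the two algorithms can therefore turn a synchronizing method into a chaotic one.

## DETAILED DESCRIPTION

### Overview

**[0007]** Informally, the mechanism is as follows. For a given input, Yogi's rule translates the accumulator, so it does not shrink a small discrepancy. Its restoring force comes entirely from the jump of the sign, which two nearby runs rarely straddle. A weaker feedback then decides the outcome. A larger accumulator lowers the learning rate, which reduces the fluctuations of the model, which changes the accumulator's later increments. This feedback cancels to leading order for Gaussian noise. For heavier noise it reinforces the discrepancy.

**[0008]** The proofs use perturbed test functions (Kushner, 1984), in the tradition of small-parameter expansions of Lyapunov exponents (Arnold et al., 1986). Passing from an exponent to pairs of trajectories follows an idea developed for smooth flows by Baxendale and Stroock (1988). Here the map is discontinuous, so we carry out that passage directly. Our comparison with the Gaussian is the super/sub-Gaussian classification of blind deconvolution (Benveniste et al., 1980).

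### Federated Learning and FedYogi

**[0009]** Let $f=\frac1m\sum_{i=1}^mF_i$ on $\mathbb R^d$. Products, quotients and roots of vectors are entrywise, and $|\cdot|$ is the Euclidean norm.

**Assumption 1.** Each $F_i$ has a bounded gradient and a bounded, Lipschitz Hessian.

**Assumption 2.** The function $f$ is convex and has a minimizer $x^*$ with $H=\nabla^2f(x^*)\succ0$. We write $\mu=\lambda_{\min}(H)$.

**Assumption 3.** The noise variables $\xi_{t,j}$ are i.i.d. Their density $p$ is even, positive, Lipschitz and nonincreasing on $[0,\infty)$, and has all moments finite. We write $\sigma^2$ for its variance and $\rho=-p'/p$ for its score.

For example, logistic regression satisfies Assumptions 1–2 whenever the features span $\mathbb R^d$ and a minimizer exists.

**[0010]** In round $t$, every client takes $K$ gradient steps of size $\eta_l$ on $F_i$, starting at $x_t$ and ending at $x^t_{i,K}$. Let $\beta_2\in(0,1)$ and $\delta=1-\beta_2$. The server computes

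$$
\begin{aligned}
\Delta_t&=\tfrac1m\textstyle\sum_i(x^t_{i,K}-x_t)-K\eta_l\,\xi_t,\\
v_t&=v_{t-1}-\delta\Delta_t^2\operatorname{sign}(v_{t-1}-\Delta_t^2)&&\text{(FedYogi)},\\
v_t&=\beta_2v_{t-1}+\delta\Delta_t^2&&\text{(FedAdam)},\\
x_{t+1}&=x_t+\eta\,\Delta_t/(\sqrt{v_t}+\tau).
\end{aligned}
$$

The FedYogi rule is that of claim 4 of Jakkam Reddi et al. (2021). We take $\beta_1=0$ and full participation, as in the analysis of Reddi et al. (2021). For $K=1$, $\xi_t$ is additive gradient noise. For $K>1$, it is noise added at aggregation, such as privacy or channel noise.

An *initial state* is any $(x_0,v_{-1})$ with $v_{-1}\ge0$. Two runs always share the sequence $(\xi_t)$. Put

$$\theta=K\eta_l/\tau,\qquad a=\eta\theta .$$

Everything except $\eta_l$ is fixed, so $a$, $\theta$ and $\eta_l$ are proportional. Constants $c,C>0$ and the threshold in "sufficiently small $\eta_l$" may depend on the fixed data, but not on $\eta_l$ or on initial states.

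### Sensitivity of Adaptive Federated Optimization

**[0011]** For scalars $z$ and $v\ge0$, define

$$R(z,v)=v+\delta z^2\operatorname{sign}(z^2-v),\qquad b(z,v)=z/\sqrt{R(z,v)},$$

with $b(0,0)=0$. The *frozen chain* $v\mapsto R(\xi,v)$, with $\xi\sim p$, has a unique stationary law $\pi$ (Lemma 2). We write $\bar h=\int h\,d\pi$. Define

$$
\begin{gathered}
q(v)=\mathbb E[\rho(\xi)\,\xi\operatorname{sign}(\xi^2-v)],\qquad
\kappa_1(v)=\mathbb E[\rho(\xi)b(\xi,v)],\qquad
\kappa_2(v)=\mathbb E[\xi\, b(\xi,v)],\\
r=2\kappa_2-\sigma^2\kappa_1,\qquad
\Lambda=-\frac{\delta}{2}\,\bar q\,\bar r,\qquad
\Gamma_{jk}=\int_0^\infty\big[(He^{-tH})_{jk}\big]^2\,dt .
\end{gathered}
$$

The matrix $\Gamma$ is positive definite by the Schur product theorem. Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $\Lambda\Gamma$. Both have the sign of $\Lambda$.

**[0012]** Each round is almost surely differentiable at the current state. Let $y_t$ be the image of $y_0\in\mathbb R^{2d}$ under the derivative of the first $t$ rounds.

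**Theorem 1.** *Let Assumptions 1–3 hold and let $\eta_l$ be sufficiently small. For FedYogi, every initial state and every fixed $y_0\ne0$, almost surely*

$$a\theta\lambda_--C\eta_l^{5/2}\le\liminf_{t\to\infty}\frac{\log|y_t|}t\le\limsup_{t\to\infty}\frac{\log|y_t|}t\le a\theta\lambda_++C\eta_l^{5/2}.$$

For $d=1$ we have $\Gamma=H/2$, and the rate is $\eta K^2\eta_l^2H\Lambda/(2\tau^2)+O(\eta_l^{5/2})$.

**[0013] Theorem 2.** *Let Assumptions 1–3 hold and let $\eta_l$ be sufficiently small. Consider two FedYogi runs $x_t,x_t'$ with distinct initial states.*

*(i) If $\Lambda>0$, there is $c(\eta_l)>0$, independent of both initial states, such that almost surely*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}|x_t-x'_t|\ge c(\eta_l).$$

*(ii) If $\Lambda<0$, then $\limsup_t t^{-1}\log|x_t-x_t'|\le a\theta\lambda_+/2<0$ with probability tending to one as the second initial state tends to the first.*

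**[0014]** Call $p$ *heavier than Gaussian* if $\rho(z)/z$ is nonincreasing and nonconstant on $(0,\infty)$. Call it *lighter than Gaussian* if this ratio is nondecreasing and nonconstant. The Laplace and logistic laws are heavier, as are finite mixtures of centered Gaussians with different variances. The density proportional to $e^{-|z|^\alpha}$ is heavier for $1\le\alpha<2$ and lighter for $\alpha>2$.

**Corollary 1.** *Let Assumptions 1–3 hold. There is $\beta^*<1$, depending only on $p$, such that for $\beta_2\in(\beta^*,1)$:*

- *if $p$ is heavier than Gaussian, then $\Lambda>0$ and Theorem 2(i) applies;*
- *if $p$ is lighter than Gaussian, then $\Lambda<0$ and Theorem 2(ii) applies.*

*For Laplace noise, $\Lambda>0$ for all $\beta_2\in[0.6,1)$. For Gaussian noise, $\Lambda=0$ for all $\beta_2$.*

**[0015] Theorem 3.** *Let Assumptions 1–3 hold and let $\eta_l$ be sufficiently small. Any two FedAdam runs satisfy, almost surely,*

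$$\limsup_{t\to\infty}\frac1t\log|x_t-x_t'|\le-\mu a+Ca^{3/2}<0.$$

### Estimates for a Single Run

**[0016]** Write $\Delta_t=-K\eta_l(\Phi(x_t)+\xi_t)$, where $\Phi(x)$ is the average of the $mK$ gradients that the clients evaluate when started at $x$. Each local iterate is $x+O(\eta_l)$ and has a Lipschitz Jacobian equal to $I+O(\eta_l)$. Hence, uniformly in small $\eta_l$, the field $\Phi$ is bounded, $\nabla\Phi$ is bounded and Lipschitz, $\Phi=\nabla f+O(a)$, and $\nabla\Phi=\nabla^2f+O(a)$.

From now on $v$ denotes the accumulator divided by $(K\eta_l)^2$. Fixed linear rescalings do not affect the theorems. A FedYogi round maps $(x,v)$ to $(x^+,v^+)$, where

$$g=\Phi(x)+\xi,\quad \varepsilon=\operatorname{sign}(g^2-v),\quad v^+=v+\delta\varepsilon g^2,\quad s=\sqrt{v^+},\quad x^+=x-\frac{a\,g}{1+\theta s}.\tag{1}$$

FedAdam has $v^+=\beta_2v+\delta g^2$ instead. We ignore the null events $g_j=0$ and $g_j^2=v_j$. The entries of $b:=g/s$ are bounded in absolute value by $\min(\delta,\beta_2)^{-1/2}$.

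**[0017]** We write $\Delta h=h^+-h$ for one-round increments, and $\mathsf E$ for expectation given the past. Put $X=(x-x^*)/\sqrt a$. The letter $P$ denotes a bound of the form

$$C(1+|X|+|v|+|\xi|)^n,$$

where $C$ and $n$ may change from line to line and do not depend on $a$. The term $|\xi|$ is absent from bounds on quantities that do not depend on $\xi$. Only finitely many exponents $n$ occur. In this notation,

$$\Phi(x)=\sqrt aHX+O(aP),\quad \nabla\Phi(x)=H+O(\sqrt aP),\quad \Delta X=-\sqrt a\,\xi-aHX+O(a^{3/2}P).\tag{2}$$

We repeatedly use the martingale strong law: martingale differences $D_t$ with $\sum_{t<T}\mathbb ED_t^2=O(T)$ satisfy $\sum_{t<T}D_t=o(T)$ almost surely.

**[0018] Lemma 1.** *Fix a bound $P$, and let $P_t$ be its value in round $t$. For either algorithm, all small $a$ and every initial state, $\sum_{t<T}\mathbb EP_t=O(T)$. Almost surely, $\limsup_T\frac1T\sum_{t<T}P_t\le C$ and $P_t=o(t)$.*

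*Proof.* Put $\Psi=f-f(x^*)$. Assumptions 1–2, together with $|\nabla f|\ge\Psi/|x-x^*|$, give

$$\Psi\ge c\min(|x-x^*|^2,|x-x^*|),\qquad c\min(\Psi,1)\le|\nabla f|^2\le C\Psi .$$

Since $\mathsf E[g/(1+\theta s)]=\nabla f+O(a(1+|v|))$, smoothness gives

$$\mathsf E\Delta\Psi\le-a|\nabla f|^2+Ca^2(1+|v|).$$

For FedYogi, $|\Delta v|\le C(1+|\xi|)^2$. Because $\Phi$ is bounded, $\mathsf E\Delta v_j\le-c$ once $v_j$ is large. Hence $\mathsf E\Delta|v|^2\le C-c|v|$. For FedAdam, the same facts hold for the upper bound $v+\delta g^2-\delta\min(v,C_0)$ on $v^+$, with $C_0$ large. This suffices, since the test functions below increase with each $v_j$.

Let $Y_1=1+\Psi/a+C_1a|v|^2$ with $C_1$ large, and let $Y_2=1+|v|^2$. Then

$$\mathsf E\Delta Y_1\le-|\nabla f|^2-a|v|+Ca,\quad |\Delta Y_1|\le C\sqrt{aY_1}(1+|\xi|)^4,\quad|\Delta Y_2|\le C\sqrt{Y_2}(1+|\xi|)^4 .$$

For each integer $n\ge1$, binomial expansion gives

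$$\mathsf E\Delta Y_1^{n+1}\le(n+1)Y_1^n\big(C_na-|\nabla f|^2-a|v|\big),\qquad \mathsf E\Delta Y_2^{n+1}\le(n+1)Y_2^n\big(C_n-c|v|\big).$$

If $Y_1$ exceeds a large constant, then $\Psi/a$ or $|v|$ is large. In either case the first bracket is at most $-a$, for small $a$. Therefore

$$\mathsf E\Delta Y_1^{n+1}\le a(C-Y_1^n),\qquad \mathsf E\Delta Y_2^{n+1}\le C-Y_2^n .$$

Summing gives $\sum_{t<T}\mathbb EY_{i,t}^n=O(T)$. This bound with exponent $2n+2$ allows the strong law to be applied to the martingale part of $Y_i^{n+1}$. Summing pathwise then gives $\limsup\frac1T\sum_{t<T} Y_{i,t}^n\le C$.

Finally, $|X|\le CY_1$, $|v|\le Y_2$, and the $\xi_t$ are i.i.d. Applying the result to $P^2$ gives $P_t=o(t)$. ∎

**[0019]** The remaining lemmas concern FedYogi.

**Lemma 2.** *The frozen chain has a unique stationary law $\pi$, and $\pi$ has no atoms. For each bounded measurable $h$ there is $\chi_h$, with $|\chi_h(v)|\le C(1+v)$, such that along (1)*

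$$\mathsf E\Delta\chi_h(v_j)=\bar h-h(v_j)+O(\sqrt aP).\tag{3}$$

*Moreover $|q|\le1$, the functions $\kappa_1,\kappa_2$ are bounded, and*

$$
\begin{aligned}
\mathsf E[\varepsilon_jg_j]&=\sqrt a\,q(v_j)(HX)_j+O(aP),\\
\mathsf E b_j&=\sqrt a\,\kappa_1(v_j)(HX)_j+O(aP),\\
\mathsf E[\xi_ib_j]&=\mathbf 1_{i=j}\,\kappa_2(v_j)+O(\sqrt aP).
\end{aligned}\tag{4}
$$

*Proof.* We use Theorem 2.3 of Glynn and Meyn (1996). Suppose an irreducible kernel $\Pi$ satisfies $\Pi V\le V-1+C\mathbf 1_A$ for a finite $V\ge0$ and a small set $A$. Then it has a unique stationary law. Moreover, for bounded $h$, the equation $\Pi\chi-\chi=\bar h-h$ has a solution with $|\chi|\le C(1+V)$.

The mean increment of the frozen chain is $\delta Q(v)$, where

$$Q(v)=\mathbb E[\xi^2\operatorname{sign}(\xi^2-v)]$$

decreases continuously from $\sigma^2$ to $-\sigma^2$. Choose $v^*$ with $Q(v^*)=-\sigma^2/2$. The drift condition holds with $V(v)=2v/(\delta\sigma^2)$ and $A=[0,v^*]$.

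For $v\in A$, the density of $R(\xi,v)$ is uniformly bounded below on $[2v^*+1,2v^*+2]$. So $A$ is small. The drift condition implies that $A$ is reached from every state, so the chain is irreducible. Its kernel has a density, so $\pi$ has no atoms.

By unimodality, $\int(1+z^2)|p'(z)|\,dz<\infty$. Hence, for bounded shifts $\phi$,

$$\int(1+z^2)\,|p(z-\phi)-p(z)|\,dz\le C|\phi| .$$

Taking $\phi=\Phi_j(x)=O(\sqrt aP)$ proves (3). Together with independence of the coordinates, it also proves the last line of (4).

If $h$ has bounded variation, then $\phi\mapsto\mathbb Eh(\phi+\xi)$ has derivative $\int p(z-\phi)\,dh(z)$. This derivative equals $\mathbb E[\rho(\xi)h(\xi)]$ at $\phi=0$, and it is Lipschitz with constant $\operatorname{Lip}(p)\operatorname{TV}(h)$. The odd function $z\operatorname{sign}(z^2-v)-z$ has variation $O(\sqrt v)$. The odd function $b(\cdot,v)$ has variation $O(1)$, since it is bounded and monotone on each interval cut out by $\pm\sqrt v$. With (2) and $\mathbb E[\xi\rho(\xi)]=1$, this gives the first two lines of (4).

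Finally, $z\rho(z)\ge0$ gives $|q|\le1$. The bounds on $\kappa_1,\kappa_2$ follow from the boundedness of $b$ and $\mathbb E|\rho(\xi)|=2p(0)$. ∎

**[0020] Lemma 3.** *Let $M(X,v)$ be a finite sum of terms $h(v_j)$ and $h(v_j)X^\top AX$, with $h$ bounded and measurable. Obtain $\bar M$ by replacing $h(v_j)$ with $\bar h$ and $XX^\top$ with $\frac{\sigma^2}2H^{-1}$. Then there is $\Xi(X,v)=O(P)$ such that*

$$\mathsf E\Delta\Xi=a(\bar M-M)+O(a^{3/2}P).$$

*Proof.* For a term $h(v_j)$, take $\Xi=a\chi_h(v_j)$. For the other kind of term, take $A$ symmetric and solve $H\hat A+\hat AH=A$. Then $\operatorname{tr}\hat A=\frac12\operatorname{tr}(AH^{-1})$, and (2) gives

$$\mathsf E\Delta(X^\top\hat AX)=-aX^\top AX+a\sigma^2\operatorname{tr}\hat A+O(a^{3/2}P).$$

By (3), the function $\Xi=a\chi_h(v_j)X^\top AX+\bar h\,X^\top\hat AX$ has the required drift. ∎

### Infinitesimal Perturbations

**[0021]** Let $y=(U,w)$ be a tangent vector in the coordinates $(X,v)$. Differentiating (1) gives $y^+=Jy$, where

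$$w^+=w+2\delta\sqrt a\,\varepsilon g\,(\nabla\Phi\,U),\qquad U^+=U-\frac{a\,\nabla\Phi\,U}{1+\theta s}+\frac{\sqrt a\,\theta\,b\,w^+}{2(1+\theta s)^2}.\tag{5}$$

This is a composition of two block-triangular maps with diagonal blocks $I+O(a)$. Hence $\|J\|,\|J^{-1}\|\le P$.

The key step is a change of variables that removes the leading drift of $w$. Let

$$S_j=\int_0^\infty e^{-tH}He_je_j^\top He^{-tH}\,dt,$$

so that

$$HS_j+S_jH=He_je_j^\top H,\qquad \textstyle\sum_jS_j=H/2,\qquad (S_j)_{kk}=\Gamma_{jk}.$$

Define $\tilde y=(U,\tilde w)$ by

$$\tilde w_j=w_j+2\delta\bar q\,X^\top S_jU+2\delta a\,\chi_q(v_j)(HX)_j(HU)_j .\tag{6}$$

The map $y\mapsto\tilde y$ is a shear with $\tilde w=w+O(P|U|)$. It and its inverse have norm at most $P$.

**[0022] Lemma 4.** *Suppose $|\tilde y|=1$, and put $\zeta=|U|$. Then*

$$
\begin{aligned}
\Delta\tilde y&=(0,\sqrt aZ)+O\big(P(a\zeta+a^{3/2})\big),\\
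\mathsf E\Delta U&=-aHU+O\big(P(a^{3/2}\zeta+a^2)\big),\\
\mathsf E\Delta\tilde w&=a\theta M\tilde w+O\big(a^{3/2}P(\zeta+a)\big).
\end{aligned}
$$

*Here $|Z|\le P\zeta$ and $(c-aP)\zeta^2\le\mathsf E|Z|^2\le C\zeta^2$. The entries of the matrix $M(X,v)$ are as in Lemma 3, and $\bar M=\Lambda\Gamma$.*

*Proof.* Write $\approx$ for equality up to $O(a^{3/2}P(\zeta+a))$. By (2) and (5),

$$\Delta U\approx-aHU+\tfrac12\sqrt a\,\theta\,b\tilde w .$$

Since $\mathsf Eb=O(\sqrt aP)$, this gives the claim on $\mathsf E\Delta U$. Combined with (2), it also gives

$$\Delta(X^\top S_jU)\approx-\sqrt a\,\xi^\top S_jU-a(HX)_j(HU)_j+\tfrac12\sqrt a\,\theta\,(X-\sqrt a\,\xi)^\top S_j(b\tilde w).$$

Put $B_j=(HX)_j(HU)_j$, so that $\Delta B_j=O(\sqrt aP(\zeta+a))$. By (3) and (4), the three terms of (6) have mean increments

$$
\begin{aligned}
\mathsf E\Delta w_j&\approx2\delta a\,q(v_j)B_j,\\
2\delta\bar q\,\mathsf E\Delta(X^\top S_jU)&\approx-2\delta a\,\bar qB_j+a\theta(M\tilde w)_j,\\
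2\delta a\,\mathsf E\Delta\big(\chi_q(v_j)B_j\big)&\approx2\delta a\,(\bar q-q(v_j))B_j,
\end{aligned}
$$

where

$$M_{jk}=\delta\bar q\,\big[\kappa_1(v_k)(S_jX)_k(HX)_k-\kappa_2(v_k)\Gamma_{jk}\big].$$

The multiples of $B_j$ cancel. Also,

$$\bar M_{jk}=\delta\bar q\,(\sigma^2\bar\kappa_1/2-\bar\kappa_2)\Gamma_{jk}=\Lambda\Gamma_{jk}.$$

Before taking expectations, the same expansions give the first claim with

$$Z_j=2\delta\big[\varepsilon_jg_j(HU)_j-\bar q\,g^\top S_jU\big].$$

The upper bounds on $Z$ hold because $\Phi$ is bounded. For the lower bound, $\sum_jS_j=H/2$ gives

$$\textstyle\sum_jZ_j=2\delta\sum_j(\varepsilon_j-\bar q/2)\,g_j\,(HU)_j .$$

The variables $(\varepsilon_j-\bar q/2)g_j$ are conditionally independent and have means $O(\sqrt aP)$. Since $|\bar q|\le1$, their second moments are at least $\sigma^2/4$. Hence $d\,\mathsf E|Z|^2\ge\operatorname{Var}(\sum_jZ_j)\ge(c-aP)\zeta^2$. ∎

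**[0023] Lemma 5.** *For small $a$ there are functions $V_-,V_+$ of $(x,v,y)$, $y\neq0$, such that along (5)*

$$\mathsf E\Delta V_-\ge a\theta\lambda_--a^{5/2}P,\qquad \mathsf E\Delta V_+\le a\theta\lambda_++a^{5/2}P .\tag{7}$$

*Each $V_\pm-\log|y|$ is homogeneous of degree zero in $y$. On $|y|=1$, this difference and its $y$-gradient are bounded by $a^{-1/2}P$.*

*Proof.* For a constant $C_2\ge1$ chosen below, put

$$W=\frac{|U|^2}{C_2|U|^2+|\tilde w|^2}.$$

By homogeneity we may assume $|\tilde y|=1$.

*Step 1: Taylor expansion.* Let $h$ be $W$ or $\log|\tilde y|$. Its second-order Taylor remainder is $O(P|\Delta\tilde y|^3)$. For $|\Delta\tilde y|\le\frac12$ this follows from smoothness. Otherwise it follows from $P^{-1}\le|\tilde y^+|\le P$. In both cases $\nabla_Uh=O(\zeta)$, so Lemma 4 yields

$$\mathsf E\Delta h=-a\,\nabla_Uh\cdot HU+\nabla_{\tilde w}h\cdot\mathsf E\Delta\tilde w+\tfrac a2\,\mathsf E\big[Z^\top\nabla^2_{\tilde w}h\,Z\big]+O(\mathcal R),\tag{8}$$

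where $\mathcal R=P(a^{3/2}\zeta^2+a^2\zeta+a^3)$.

For any fixed $c'>0$, we have $\mathcal R\le c'a\zeta^2+a^3P$ with a larger $P$. For the middle term this is Young's inequality. For the first term, use $\sqrt aP\le\epsilon+(\sqrt aP)^3/\epsilon^2$ with $\epsilon=c'/2$.

*Step 2: the direction.* Take $h=W$, and put $B=C_2\zeta^2+|\tilde w|^2\in[1,C_2]$. Since $\nabla_{\tilde w}W=O(\zeta^2)$, the second term of (8) is $O(\mathcal R)$. The first and third terms sum to

$$\frac a{B^2}\Big[-2|\tilde w|^2\,U^\top HU-\zeta^2\,\mathsf E|Z|^2+\frac{4\zeta^2}B\,\mathsf E(\tilde w\cdot Z)^2\Big].$$

The last summand is at most $(4C/C_2)\zeta^2|\tilde w|^2$. Choose $C_2\ge4C/\mu$. The bracket is then at most $-\zeta^2(\mu|\tilde w|^2+c\zeta^2)+aP\zeta^2$. Since $|\tilde w|^2+\zeta^2=1$, we obtain

$$\mathsf E\Delta W\le-ca\zeta^2+a^3P.\tag{9}$$

*Step 3: the length.* Put $\omega=\tilde w/|\tilde y|$. Taking $h=\log|\tilde y|$ in (8) gives

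$$\mathsf E\Delta\log|\tilde y|=a\theta\,\omega^\top M\omega+O\big(a\zeta^2+a^{3/2}P(\zeta+a)\big).$$

Apply Lemma 3 to each entry of $M$ to obtain a matrix $\Xi$. Put $V_0=\log|\tilde y|+\theta\,\omega^\top\Xi\,\omega$. Since $\Delta\omega=O(\sqrt aP(\zeta+a))$,

$$\mathsf E\Delta V_0=a\theta\Lambda\,\omega^\top\Gamma\omega+O\big(a\zeta^2+a^{3/2}P(\zeta+a)\big).\tag{10}$$

*Step 4: combination.* Set $V_\pm=V_0\pm a^{-1/2}W$. We have $|\omega|^2=1-\zeta^2$, and

$$a^{3/2}P\zeta\le c'\sqrt a\,\zeta^2+a^{5/2}P^2/c'.$$

By (9), the term $a^{-1/2}W$ has drift at most $-c\sqrt a\,\zeta^2+a^{5/2}P$. This absorbs every term of (10) that involves $\zeta$, and (7) follows. The remaining claims follow from the bounds on the shear (6) and on $\Xi$. ∎

**[0024] Proof of Theorem 1.** The increments of $V_\pm$ are bounded by $a^{-1/2}P$. By Lemma 1 and the strong law, their martingale parts sum to $o(t)$. Also, $V_\pm-\log|y_t|=o(t)$ along the run. Sum (7), and bound the time average of $P_t$ by Lemma 1. ∎

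### Finite Perturbations

**[0025]** Consider two distinct states, with primes marking the second. Now let $u=x'-x$ and

$$y=(U,w)=(u/\sqrt a,\ v'-v),\qquad N=|y| .$$

In this section $y^+$ is the actual difference after one round. The bound $P$ may depend on both states. When $N\le1$, it can be taken to depend on the first state only.

For either algorithm,

$$u^+=u-\frac{a\,(g'-g)}{1+\theta s}+\frac{a\theta\,g'\,(s'-s)}{(1+\theta s)(1+\theta s')},\qquad s'-s=\frac{w^+}{s+s'} .\tag{11}$$

Here $g'-g=\mathcal Au$, where $\mathcal A$ is the average of $\nabla\Phi$ over the segment $[x,x']$.

**[0026] Lemma 6.** *For FedYogi and small $a$, the following hold.*

*(a) Almost surely $N^+>0$, and $\mathsf E\log^2(N^+/N)\le P$.*

*(b) If $N\le1$, then $\mathsf E\,|V_\pm(x^+,v^+,y^+)-V_\pm(x^+,v^+,Jy)|\le a^{-1/2}PN^{1/8}$.*

*(c) $|u|+\mathsf E|u^+|\ge a^2\min(N,1)/P$.*

*Proof.* Say that coordinate $j$ has a *mismatch* if $\varepsilon_j\ne\varepsilon_j'$. This requires $\big||g_j|-\sqrt{v_j}\big|\le C(N+\sqrt N)$, so it has probability at most $C\sqrt N$.

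At a mismatch, $w_j^+=w_j\pm\delta(g_j^2+g_j'^2)$. This is a quadratic in $\xi_j$ with leading coefficient $\pm2\delta$. Since $p$ is bounded,

$$\Pr\big(\text{mismatch at }j,\ |w_j^+|\le\epsilon\big)\le C\sqrt\epsilon\qquad(\epsilon>0).\tag{12}$$

Without a mismatch,

$$w_j^+=w_j+\delta\varepsilon_j(g_j+g_j')(\mathcal Au)_j.\tag{13}$$

(a) If no coordinate has a mismatch, then (11) and (13) have the triangular structure of (5), and $|g_j'|/(s_j+s_j')\le C$. Hence $P^{-1}\le N^+/N\le P$.

On the mismatch event, (12) and $N^+\le P$ bound the contribution of $\log^2N^+$ by $P$. The contribution of $\log^2N$ is at most $\min(1,C\sqrt N)\log^2N\le P$.

(b) By (a) and Lemma 5, the difference has $L^2$ norm at most $a^{-1/2}P$. We may therefore assume that $N$ is below a small constant. Let $\mathcal E$ be the event that, for all $j$,

$$|g_j|\ge N^{1/4}\quad\text{and}\quad\big||g_j|-\sqrt{v_j}\big|\ge N^{1/4}.$$

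Its complement has probability at most $CN^{1/4}$. By Cauchy–Schwarz, the complement contributes at most $a^{-1/2}PN^{1/8}$.

On $\mathcal E$, the signs are constant and $s_j\ge cN^{1/4}$ along the whole segment joining the two states. The Jacobian (5) is then $PN^{-1/2}$-Lipschitz on this segment, so $|y^+-Jy|\le PN^{3/2}$. Both vectors have length at least $N/P$. By Lemma 5, the difference of the values of $V_\pm$ is at most $a^{-1/2}PN^{1/2}$.

(c) Choose $j$ maximizing $|w_j|$. By (12), for suitable constants the following hold together with probability at least $\frac12$:

- $|\xi|\le C$ and $|g_j'|\ge c$;
- either $j$ has no mismatch or $|w_j^+|\ge c$.

On this event, (13) gives $|w_j^+|\ge\min(c,|w_j|)-C|u|$, and (11) gives $|u^+|\ge a^2|w_j^+|/P-C|u|$. Combine these bounds with $|u|=\sqrt a\,|U|$. ∎

**[0027] Proof of Theorem 2.** By Lemma 6(b), the inequalities (7) hold for the actual difference whenever $N\le a^{24}$. By Lemma 6(a), $\mathsf E(\Delta V_\pm)^2\le P/a$ for every $N$.

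(i) Put $I_t=\mathbf 1\{N_t>a^{24}\}$, and fix one bound $P$ that dominates all those above. In round $t$,

$$\mathsf E\Delta V_-\ge a\theta\lambda_--a^{5/2}P_t-a^{-1/2}P_tI_t .$$

Sum over $t<T$. The martingale part is $o(T)$, and the final value of $V_-$ is at most $a^{-1/2}P_T=o(T)$. Since $\lambda_->0$, Lemma 1 gives, for small $a$,

$$\liminf_T\frac1T\sum_{t<T}P_tI_t\ge ca^{5/2}.$$

Now $(\sum P_tI_t)^2\le(\sum P_t^3)(\sum I_t/P_t)$. Hence $\liminf\frac1T\sum_{t<T} I_t/P_t\ge ca^5$.

By Lemma 6(c), $|u_t|+\mathsf E|u_{t+1}|\ge a^{26}I_t/P_t$. The strong law, applied to $|u_{t+1}|-\mathsf E|u_{t+1}|$, gives

$$\liminf_T\frac1T\sum_{t<T}|u_t|\ge ca^{31}.$$

(ii) Put $\gamma=a\theta|\lambda_+|/2$, and let $t_*$ be the first time that $N_t>a^{24}$. Let $\mathcal M_t=\sum_{k<t}D_k$ be the martingale part of $V_+$, stopped at $t_*$. Then $\mathbb ED_k^2\le\mathbb EP_k/a$, where $P_k$ depends only on the first run. For $t\le t_*$, (7) gives

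$$\log N_t\le\log N_0-\gamma t+A_1+A_2,\tag{14}$$

where

$$A_1=\sup_t\Big[a^{-1/2}(P_0+P_t)+\sum_{k<t}\big(a^{5/2}P_k-\tfrac\gamma2\big)\Big],\qquad A_2=\sup_t\big(\mathcal M_t-\tfrac{\gamma t}2\big).$$

For small $a$, Lemma 1 shows that $A_1$ is almost surely finite. It does not depend on the second run. The Hájek–Rényi inequality for martingales gives

$$\Pr(A_2\ge L)\le\sum_{k\ge0}\frac{\mathbb EP_k}{a\,(L+\gamma k/2)^2}.$$

This tends to zero as $L\to\infty$, uniformly in the second initial state. So, as $N_0\to0$, the event $\log N_0+A_1+A_2<\log a^{24}$ has probability tending to one. On this event, (14) forces $t_*=\infty$ and $N_t\le e^{-\gamma t}$ for all $t$. ∎

**[0028] Proof of Theorem 3.** Put $\vartheta=|\sqrt{v'}-\sqrt v|$. For FedAdam, $s_j$ is the Euclidean norm of $(\sqrt{\beta_2v_j},\sqrt\delta\,g_j)$. The triangle inequality therefore gives

$$\vartheta^+\le\sqrt{\beta_2}\,\vartheta+C|u| .$$

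Since $\mathcal A=H+O(\sqrt aP)$, identity (11) gives

$$|u^+|\le(1-\mu a+a^{3/2}P)|u|+a^2P\vartheta^+ .$$

Let $\mathcal N=|u|+a^{3/2}\vartheta$. Then

$$\mathcal N^+\le(1-\mu a+a^{3/2}P)|u|+(\sqrt{\beta_2}+\sqrt aP)\,a^{3/2}\vartheta .$$

Use $\sqrt aP\le\epsilon+(\sqrt aP)^3/\epsilon^2$ with $\epsilon=(1-\sqrt{\beta_2})/2$. For small $a$, this gives $\mathcal N^+\le\mathcal N\exp(-\mu a+a^{3/2}P)$. Multiply over rounds and apply Lemma 1. ∎

### The Gaussian Threshold

**[0029] Proof of Corollary 1.** We determine the signs of $\bar q$ and $\bar r$ separately.

*The sign of $\bar q$.* Apply stationarity of $\pi$ to $\min(v,n)$ and let $n\to\infty$. The increments are dominated by $\delta\xi^2$, so $\bar Q=0$.

Put $h(z)=\int\operatorname{sign}(z^2-v)\,\pi(dv)$. On $[0,\infty)$ this function is continuous and nondecreasing, and it runs from $-1$ to $1$. Choose $z_0>0$ with $h(z_0)=0$, and put $\psi(z)=\rho(z)/z$. The identity $\bar Q=0$ reads $\mathbb E[\xi^2h(\xi)]=0$. Therefore

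$$\bar q=\mathbb E\big[\psi(\xi)\,\xi^2h(\xi)\big]=\mathbb E\big[(\psi(|\xi|)-\psi(z_0))\,\xi^2\,h(|\xi|)\big].$$

If $p$ is heavier than Gaussian, the last integrand is nonpositive. It is strictly negative for all small nonzero $|\xi|$ or for all large $|\xi|$. Hence $\bar q<0$. In the same way, $\bar q>0$ for lighter noise and $\bar q=0$ for Gaussian noise. These conclusions hold for every $\beta_2$.

**[0030]** *Positivity of $\bar r$ for small $\delta$.* For $v>0$, the measure $db(\cdot,v)$ consists of two negative jumps at $\pm\sqrt v$ and the density $v/R(z,v)^{3/2}$. Since $R\ge\beta_2v$,

$$\kappa_1(v)=\int p\,db\le\beta_2^{-3/2}v^{-1/2}.$$

Jensen's inequality for the density $z^2p(z)/\sigma^2$ gives

$$\kappa_2(v)\ge\mathbb E\frac{\xi^2}{\sqrt{v+\delta\xi^2}}\ge\frac{\sigma^2}{\sqrt{v+\delta\,\mathbb E\xi^4/\sigma^2}} .$$

Choose $v_*>0$ with $Q(2v_*)=\sigma^2/2$, and recall that $Q(v^*)=-\sigma^2/2$. These points, and the constants in this paragraph, depend only on $p$. For small $\delta$, the two displays give $r(v)\ge\sigma^2/(2\sqrt v)$ for all $v\ge v_*$. The bound on $b$ gives $r\ge-C\delta^{-1/2}$ everywhere.

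From $\bar Q=0$ we get $\pi([0,v^*])\ge\frac13$. Stationarity applied to $(2v_*-v)_+^2$ gives

$$0\le-2\delta\int(2v_*-v)_+\,Q(v)\,\pi(dv)+\delta^2\,\mathbb E\xi^4 .$$

Hence $\pi([0,v_*])\le C\delta$. It follows that, for small $\delta$,

$$\bar r\ge\Big(\frac13-C\delta\Big)\frac{\sigma^2}{2\sqrt{v^*}}-C\sqrt\delta>0 .$$

**[0031]** *Laplace noise.* Rescaling the noise preserves the sign of $\bar r$, so take $p(z)=e^{-|z|}/2$. Then $\sigma^2=2$ and $\int_z^\infty t\,p(t)\,dt=(1+|z|)p(z)$. Integration by parts gives

$$r(v)=2\int_0^\infty ze^{-z}\,db(z,v).$$

The density of $db$ is nonnegative, and it is at least $v^{-1/2}$ on $(0,\sqrt v)$. The downward jump at $\sqrt v$ has size $j_\delta=(1-\delta)^{-1/2}-(1+\delta)^{-1/2}$. Thus

$$r(v)\ge2\sqrt v\,e^{-\sqrt v}\,\big(\tfrac12-j_\delta\big).$$

For $\delta\le0.4$ we have $j_\delta<0.45$, so $\bar r>0$. ∎

### Additional Remarks

**[0032]** The instability does not conflict with convergence guarantees. By Lemma 1, each run of either algorithm has time-averaged suboptimality $O(\eta_l)$. Theorem 2 concerns paths under shared noise, and makes no claim that the two runs can be distinguished in distribution.

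The instability is also slow. When $\Lambda>0$, a perturbation of FedYogi takes on the order of $\eta_l^{-2}$ rounds to double in the long run. A perturbation of FedAdam halves in $O(\eta_l^{-1})$ rounds.

**[0033]** Several cases are not settled here. For Gaussian noise, Theorem 1 shows that the growth rate is $O(\eta_l^{5/2})$ but does not give its sign. The proof of Theorem 2(i) gives $c(\eta_l)$ of order $\eta_l^{31}$, which we have not tried to optimize. Momentum, client sampling, noise inside multiple local steps, and the regime in which $\tau$ is small relative to the updates all lie outside our theorems.
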